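\documentclass[preprint,12pt]{elsarticle}

\journal{}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amsthm}

\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand\N{\mathbb{N}}
\newcommand\Z{\mathbb{Z}}
\newcommand\PSPACE{\mathrm{PSPACE}}
\newcommand\NPpoly{\mathrm{NP}/\mathrm{poly}}

\begin{document}

\begin{frontmatter}

\title{The Price of Symmetry in Population Protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Population protocols describe anonymous finite-state agents that compute by meeting in pairs. A protocol is symmetric when the outcome of a meeting does not depend on which agent is named first, as happens when the agents play a symmetric game. Bournez, Chalopin, Cohen and Koegler showed that, under global fairness and with at least three agents, any protocol can be made symmetric by doubling its number of states. We study how far this can be improved, for deterministic leaderless protocols that compute predicates.

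We prove that the factor $2$ is optimal. For every even $s\ge4$, some predicate on $s$ input symbols has a protocol with $s$ states, but needs $2s-2$ states in any symmetric protocol, even one that only has to work on large populations. With a single input symbol, a factor $\sqrt2-o(1)$ can still be necessary. If populations of two agents must be handled too, the worst-case factor over all alphabets lies between $3-o(1)$ and $4$.

Symmetry costs much more under weak fairness, where every two agents are only required to meet infinitely often. We prove that symmetric protocols then compute exactly the semilinear predicates $\varphi$ such that $\varphi(2\lambda x)=\varphi(2x)$ for all $x\neq0$ and all integers $\lambda\ge1$. Even within this class, symmetrization requires a superpolynomial increase in the number of states, unless $\PSPACE\subseteq\NPpoly$.
\end{abstract}

\end{frontmatter}

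\section{Introduction}

In the \emph{population protocol} model of Angluin et al.\ \cite{AADFP}, identical finite-state agents meet two at a time, in an order that they do not choose. They must eventually agree on the value of a predicate of their inputs. The predicates for which this is possible are the semilinear ones \cite{AADFP,AAER}.

The model contains a device for breaking symmetry: in each meeting one agent is the first and the other is the second, so two agents in the same state can leave in different states. Players who follow the same deterministic behavior in a symmetric game have no such device. This led Bournez, Chalopin, Cohen and Koegler \cite{BCCK08,BCCK} to consider \emph{symmetric} protocols. They showed that a protocol with $s$ states can be simulated by a symmetric one with $2s$ states. Their simulation needs at least three agents. It also needs the usual \emph{global} fairness condition, rather than the \emph{weak} condition that every two agents meet infinitely often.

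Our aim is to find out whether the doubling, the third agent and global fairness are features of this one construction, or costs that every construction must pay. The lower bounds assume nothing about the way the symmetric protocol works: it only has to compute the same predicate. All protocols in this paper are deterministic and leaderless, and any two agents may meet.

Under global fairness, we show that $2s-2$ states can be necessary, even on large populations. Without the third agent, $3s-O(\sqrt s)$ states can be necessary, and $4s$ always suffice. These two lower bounds use about $s$ input symbols. With one input symbol we obtain a lower bound of $(\sqrt2-o(1))s$, for infinitely many $s$. We do not close the gaps between $3$ and $4$, or between $\sqrt2$ and $2$.

Under weak fairness, we characterize the power of symmetric protocols. They compute exactly the semilinear predicates that are invariant under scaling on the inputs in which every symbol occurs an even number of times. For instance, they can test whether a symbol occurs exactly three times, but not whether it occurs at least three times. One might still hope for a cheap symmetrization of the predicates in this class. We show that there is not even a polynomial one, unless $\PSPACE\subseteq\NPpoly$. The reason is that a general protocol can run a Turing machine for exponentially many steps, whereas the answer of a symmetric protocol on an even input always has a short certificate.

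Section \ref{sec:pp} fixes the model. Section \ref{sec:upper} gives the upper bounds $2s$ and $4s$, and Section \ref{sec:lower} gives the three lower bounds under global fairness. We characterize the power of symmetric protocols under weak fairness in Section \ref{sec:power}, and prove the conditional superpolynomial bound in Section \ref{sec:size}.

\paragraph{Related work}
The simulation of \cite{BCCK08,BCCK} was part of a study of \emph{Pavlovian} protocols, in which agents play a game with the win-stay, lose-shift behavior; see also \cite{BCCKR11,BCCKR13}. We borrow from \cite{BCCK} the idea of following two identical agents that only meet each other, and of comparing them with four such agents. It is used there to argue that Pavlovian protocols cannot count to $3$ under global fairness. We do not rely on that statement, whose proof omits the case of a losing agent that already plays the best response. Under weak fairness, the statement follows from our characterization.

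The tight comparisons between symmetric and general protocols that we know of concern particular tasks, and the difference is one state. This is so for naming \cite{BBS} and for uniform partition \cite{YOI}, with a base station and under weak fairness. Without a base station, uniform bipartition takes $4$ symmetric states instead of $3$ under global fairness, and has no symmetric solution under weak fairness \cite{YOYI}. Keeping identical processes in lockstep is a classical method that goes back to Angluin \cite{Ang}. Michail and Spirakis \cite{MS} schedule matchings to study a different notion of symmetry, namely the least multiplicity of a state during an execution. We know of no earlier characterization of the predicates of symmetric protocols under weak fairness.

The number of states needed for a predicate was studied by Blondin, Esparza and Jaax \cite{BEJ}, who use binary counters and counting arguments, as we do in Section \ref{sec:unary}. Restarting a computation whenever two agents merge is also standard; see for example \cite{CMNPS}. Our certificates rest on the characterization of reachability in continuous Petri nets by Fraca and Haddad \cite{FH}.

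\section{Population Protocols}
\label{sec:pp}

A \emph{protocol} $(Q,\Sigma,\iota,\omega,\delta)$ consists of finite sets $Q$ of states and $\Sigma$ of input symbols, and of functions $\iota:\Sigma\to Q$, $\omega:Q\to\{0,1\}$ and $\delta:Q^2\to Q^2$. We write $pq\to p'q'$ for $\delta(p,q)=(p',q')$. When we describe a protocol, a rule between agents of two different kinds applies in both orders, and meetings that are not mentioned have no effect.

An \emph{input} is a vector $x\in\N^\Sigma$ whose entries sum to some $n\ge2$, the size of the population. We write $a.x$ for the scalar product, and identify a symbol $\sigma$ with its unit vector. Thus $x.\sigma$ agents have input $\sigma$, and they start in state $\iota(\sigma)$. The truth value of a condition is written in square brackets.

A \emph{configuration} gives a state to each agent. We view it as a multiset when the names of the agents do not matter. A \emph{step} applies $\delta$ to an ordered pair of distinct agents. A configuration has \emph{output} $b$ if $\omega(q)=b$ for all its states $q$. It is \emph{stable} with output $b$ if all configurations reachable from it have output $b$, and it is \emph{terminal} if no step changes it.

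An infinite execution is \emph{globally fair} if the set of configurations that occur infinitely often is closed under steps. It is \emph{weakly fair} if every two agents meet infinitely often, in some order. For either notion, a protocol \emph{computes} a predicate $\varphi$ on $x$ if every fair execution from $x$ has output $\varphi(x)$ from some point on. It computes $\varphi$ if it does so on all inputs.

Fairness is global until the end of Section \ref{sec:lower}. In that case, computing $\varphi$ on $x$ amounts to the following: from every configuration reachable from $x$, one can reach a stable configuration with output $\varphi(x)$.

\begin{theorem}[\cite{AADFP,AAER}]\label{th:semilinear}
The predicates computable under global fairness are exactly the semilinear ones, that is, the Boolean combinations of atoms $[a.x\ge c]$ and $[a.x\equiv c \pmod m]$, with $a\in\Z^\Sigma$, $c\in\Z$ and $m\ge2$.
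\end{theorem}

\begin{definition}[Symmetric Protocol]
A protocol is \emph{symmetric} if $pq\to p'q'$ implies $qp\to q'p'$. There is then a map $D:Q\to Q$ such that $qq\to D(q)D(q)$ for all $q$. The \emph{orbit} of a symbol $\sigma$ is the set $\{D^j(\iota(\sigma)):j\ge0\}$.
\end{definition}

\begin{remark}
It matters that $\delta$ is a function. A transition relation can be closed under mirror images at no cost, but the choice between $qq\to pr$ and $qq\to rp$ then breaks the symmetry.
\end{remark}

\begin{lemma}\label{lem:merge}
Suppose that inputs $x$ and $y$ can reach the same multiset of states, and that the protocol computes $\varphi$ on $x+z$ and on $y+z$, where $z\in\N^\Sigma$. Then $\varphi(x+z)=\varphi(y+z)$.
\end{lemma}

\begin{proof}
Leave the agents of $z$ aside until the common multiset is reached, and then continue both executions in the same fair way.
\end{proof}

\section{From Protocols To Symmetric Protocols}
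\label{sec:upper}

The first part of the next statement is the simulation of \cite{BCCK}, written with deterministic rules. The second part removes the condition on the population.

\begin{proposition}\label{prop:upper}
Let $\varphi$ be computed by a protocol with $s$ states. Then a symmetric protocol with $2s$ states computes $\varphi$ on all inputs of size at least $3$, and one with $4s$ states computes $\varphi$ on all inputs.
\end{proposition}

\begin{proof}
Give each agent an extra bit, initially $0$. Two agents with equal bits flip them and do nothing else. Two agents with different bits keep them and apply $\delta$, the agent with bit $0$ being the first. This protocol is symmetric, and each of its steps either leaves the $Q$-components unchanged or performs a step of the original protocol.

Conversely, suppose that we want to apply $\delta$ to agents $(u,v)$, and let $w$ be a third agent. Consider the four bit patterns on $u,v,w$ that have the current parity. One of them is constant, and each of the other three can be turned into it, and obtained from it, by one meeting between equal bits. One of the four gives $0$ to $u$ and $1$ to $v$. So every step can be simulated, which proves the first claim.

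For the second claim, let $g(\{p,q\})$ be the output of some stable configuration that the original protocol can reach from the two-agent configuration $\{p,q\}$, or $0$ if there is none. Add an output bit to the state. After each meeting, both agents set it to the value of $g$ on their new $Q$-components. If $n=2$, this value is $\varphi(x)$. If $n\ge3$, the $Q$-components eventually form a stable configuration with output $\varphi(x)$. From then on any two of them also form one, so $g$ takes the value $\varphi(x)$.
\end{proof}

\section{Bounds on the Size of Symmetric Protocols}
\label{sec:lower}

\subsection{Sums Modulo $m$}

We begin by showing that the doubling is optimal, up to two states.

\begin{theorem}\label{th:two}
For every even $s\ge4$, there is a predicate on $s$ input symbols, computed by a protocol with $s$ states, such that every symmetric protocol computing it on all large enough populations has at least $2s-2$ states.
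\end{theorem}

\begin{proof}
Let $m=s-1$ and $\Sigma=Q=\Z_m\cup\{Y\}$, with $\iota$ the identity. The \emph{weight} of $a\in\Z_m$ is $a$, and that of $Y$ is $0$. Let $\varphi(x)=0$ if and only if the total weight of $x$ is $0$ in $\Z_m$ and some input differs from $Y$. Give output $0$ to state $0$ and output $1$ to all other states. The rules are, for nonzero $a,b\in\Z_m$,
\begin{equation}
\left\{
\begin{array}{lll}
a\,b&\to&(a+b)\,Y\\
a\,0&\to&a\,Y\\
0\,Y&\to&0\,0.
\end{array}
\right.
\end{equation}
They preserve the total weight, and the existence of an agent whose state is not $Y$. From any reachable configuration, apply the first rule as long as possible. If the total weight is nonzero, one nonzero agent remains, and it can turn all the others into $Y$. If it is zero, either all inputs were $Y$, or some $0$ is present and can spread to everybody. In each case we reach a terminal configuration with output $\varphi(x)$.

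Now consider a symmetric protocol that computes $\varphi$ on large populations. For any two symbols $\sigma\ne\tau$, there are arbitrarily large $z$ with $\varphi(2\sigma+z)\ne\varphi(2\tau+z)$. Indeed, if $\{\sigma,\tau\}=\{0,Y\}$, let $z$ consist of $Y$s. Otherwise their weights $a$ and $b$ differ, so $2a\ne2b$ because $m$ is odd, and we let $z$ consist of the symbol $-2a$ and many $0$s.

If the orbits of $\sigma$ and $\tau$ shared a state $q$, then both $2\sigma$ and $2\tau$ would reach $\{q,q\}$, contradicting Lemma \ref{lem:merge}. So the $m+1$ orbits are disjoint.

Finally, let $a\in\Z_m$ be nonzero. If its orbit were a single state, a population of $n$ agents with input $a$ would be terminal from the start, with an output independent of $n$. But it must be rejected exactly when $m$ divides $na$. Hence $m-1$ orbits have at least two states, and there are at least $2(m-1)+2=2s-2$ states.
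\end{proof}

\subsection{Populations of Two Agents}

The third agent cannot be dispensed with at the same price.

\begin{theorem}\label{th:three}
For every $m\ge2$, there is a predicate on $m^2$ input symbols, computed by a protocol with $m^2+4m+1$ states, such that every symmetric protocol computing it on all inputs, including those of size $2$, has at least $3m^2-m$ states.
\end{theorem}

\begin{proof}
The symbols are the squares of an $m\times m$ board. A \emph{line} is a row or a column, and a set of squares is \emph{free} if no two of them lie on a common line. Let $\psi(x)=0$ if and only if $x=2\sum_{c\in S}c$ for some free set $S$.

The states are the squares, which are the initial states, the pairs $(\ell,b)$ of a line and a bit, and a state $\top$. The output of $(\ell,b)$ is $b$, and all other outputs are $1$. The rules are, for squares $c$, lines $\ell\neq\ell'$ and all states $q$,
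\begin{equation}
\left\{
\begin{array}{lll}
c\;c&\to&(\mathrm{row}(c),0)\,(\mathrm{column}(c),0)\\
c\;(\ell,b)&\to&c\;(\ell,1)\\
(\ell,b)\,(\ell',b')&\to&(\ell,bb')\,(\ell',bb')\\
(\ell,b)\,(\ell,b')&\to&\top\,\top\\
\top\,q&\to&\top\,\top.
\end{array}
\right.
\end{equation}
From a reachable configuration, apply the first rule as long as possible. If there is now a $\top$ or a repeated line, then $x\ge2c+2d$ for two squares on a common line, possibly equal. So $\psi(x)=1$, and $\top$ can spread. Otherwise, if a square remains, its count in $x$ is odd. So $\psi(x)=1$, and this square can set all bits to $1$. In the remaining case $\psi(x)=0$. The last use of the first rule created bits $0$ and left no square to erase them, so $0$ can spread. Each case ends in a terminal configuration with the right output.

Now consider a symmetric protocol for $\psi$. We count its states of each output separately.

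\emph{Output $0$.} The orbit of a square $c$ ends in a cycle $Z_c$ of $D$. The only execution from $2c$ goes round this cycle forever, and $\psi(2c)=0$, so all states of $Z_c$ have output $0$. If $Z_c$ were a single state $q$, then $4c$ would reach the terminal configuration $\{q,q,q,q\}$, although $\psi(4c)=1$. So $|Z_c|\ge2$.

For $c\ne d$, there is a square $e$ that shares a line with $c$ and none with $d$. Take $e=c$ if $\{c,d\}$ is free, and otherwise take another square on the line of $c$ that avoids $d$. Then $\psi(2c+2e)=1$ and $\psi(2d+2e)=0$. By Lemma \ref{lem:merge}, $Z_c$ and $Z_d$ are disjoint. This gives $2m^2$ states with output $0$.

\emph{Output $1$.} There are $m^2(m-1)^2/2$ free pairs $\{c,d\}$. Each input $c+d$ is accepted, so it reaches a multiset of two states with output $1$. Distinct free pairs reach distinct multisets by Lemma \ref{lem:merge}, since $(c+d)+(c+d)$ is rejected while $(c'+d')+(c+d)$ has an odd count. So the number $t_1$ of states with output $1$ satisfies $t_1(t_1+1)\ge m^2(m-1)^2$, which gives $t_1\ge m(m-1)$.
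\end{proof}

\subsection{A Single Input Symbol}
\label{sec:unary}

The two previous proofs need many input symbols. There is a second obstacle, which does not: a symmetric table of rules holds half as much information as a general one. To exploit this, we build protocols in which almost the whole table affects the predicate.

\begin{theorem}\label{th:unary}
For every $\varepsilon\in(0,1)$ and infinitely many $s$, there is a predicate on one input symbol, computed by a protocol with $s$ states, such that every symmetric protocol computing it on all large enough populations has more than $(\sqrt2-\varepsilon)s$ states.
\end{theorem}

\begin{proof}
Let $a$ be a large integer, $h=4^a$ and $\ell=2a-\lceil\sqrt a\rceil$. An \emph{address} is a word of $2a$ bits. Let $f$ assign a word $f(i,j)$ of $2\ell$ bits to each ordered pair of distinct addresses. Put $d=4a+1+\lceil\log_2 2\ell\rceil$, and read the $d$ lowest binary digits of $n$ as two addresses $i,j$, a bit $e$ and a number $r\ge0$. If $n\ge d+3$, $i\ne j$ and $r<2\ell$, let $\varphi_f(n)$ be bit number $r$ of $f(i',j')$, where $(i',j')$ is the ordering of $\{i,j\}$ with $[i'<j']=e$. Otherwise let $\varphi_f(n)=0$.

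\emph{The protocol.} An agent is a \emph{digit}, a \emph{controller} or a \emph{helper}. A digit has a level in $\{0,\dots,d-1\}$ and a bit, and may be \emph{dirty}. All agents start as digits of level $0$ with bit $1$. There are two kinds of \emph{merges}.
\begin{itemize}
\item Two digits of level $k$ with bits $b,b'$ become a dirty digit of level $k$ with bit $b\oplus b'$, and a dirty digit of level $k+1$ with bit $bb'$. If $k+1=d$, the latter becomes a controller at the start of its program instead.
\item When two controllers meet, one restarts its program and the other becomes an idle helper.
\end{itemize}
A helper is either \emph{idle} or \emph{busy}. The busy states are $H_u$ for $u\in\{0,1\}^a$, $T_i$ for addresses $i$, and $U_{e,y}$ and $V_z$ for $e\in\{0,1,*\}$ and $y,z\in\{0,1\}^\ell$. The table $f$ is stored in the rules
\begin{equation}
\left\{
\begin{array}{llll}
T_i\,T_j&\to&U_{[i<j],y}\,V_z&\text{if $i\ne j$ and $f(i,j)=yz$}\\
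T_i\,T_i&\to&U_{*,0^\ell}\,V_{0^\ell}.
\end{array}
\right.
\end{equation}
A controller runs the following finite program, waiting at each step for an agent of the required kind.
\begin{enumerate}
\item For each of the two addresses: read its first half $u$ from the digits, bit by bit; turn an idle helper into $H_u$ and forget $u$; read its second half $v$; turn a helper in some state $H_{u'}$ into $T_{u'v}$ and forget $v$.
\item Read $e$ and $r$.
\item Meet a helper $U_{e,y}$ or $U_{*,y}$, then a helper $V_z$, making each of them idle. Halt with bit number $r$ of $yz$ as \emph{verdict} ($0$ if $r\ge2\ell$).
\end{enumerate}
There are two interruptions, which also apply after halting. On meeting a dirty digit, the controller cleans it and restarts. On meeting a busy helper that its current step does not ask for, it makes the helper idle and restarts. A controller outputs its verdict, which is $0$ unless it has halted. Digits and idle helpers keep an output bit, initially $0$, into which they copy the verdict of any controller they meet. Busy helpers output $0$.

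There are $h$ states $T_i$ and $O(a2^a+2^\ell)=o(h)$ other states. So $s=(1+o(1))h$, independently of $f$.

\emph{Correctness.} Merges preserve, modulo $2^d$, the sum of the values $b2^k$ of the digits. Once a controller exists, there is always a controller and a digit of each level. If $n<d+3$, there are therefore never two helpers, no controller halts, and all outputs remain $0$.

Let $n\ge d+3$, and take any finite execution. Extend it by performing all possible merges and then cleaning all digits. There are now $d$ digits spelling $n$ modulo $2^d$, one controller and at least two helpers. The last restart is not earlier than the last merge. Call a restart \emph{good} if it leaves no busy helper.

We can arrange that the last restart is good. Suppose it is not. The program releases its two helpers only after recruiting two, so some helper is busy until the next restart. Let the controller keep meeting busy helpers. Each meeting advances the program or restarts it, so a restart occurs. The first step of the program asks for no helper, so meeting all remaining busy helpers then gives a good restart.

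After a good restart, the only busy helpers are those that the controller recruits, and they receive the true addresses $i$ and $j$. If $T_i$ and $T_j$ have already met in the wrong order, we let the controller meet the resulting $U$ and then $V$, which gives another good restart. So we can let the program run to its end with $T_i$ and $T_j$ meeting in the right order. It halts with verdict $\varphi_f(n)$ and no busy helper. Once the controller has met everybody, the configuration is terminal with output $\varphi_f(n)$.

\emph{Counting.} Different tables give predicates that differ on arbitrarily large $n$. The binary logarithm of the number of tables is
$$2\ell h(h-1)=(2-o(1))\,s^2\log_2s.$$
A symmetric $\delta$ is determined by its first component. So, up to renaming and adding unused states, there are at most $t\,2^t\,t^{t^2}$ symmetric protocols with one input symbol and at most $t$ states. For $t=\lfloor(\sqrt2-\varepsilon)s\rfloor$ and $a$ large, this is less than the number of tables.
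\end{proof}

\section{The Power of Symmetric Protocols under Weak Fairness}
\label{sec:power}

From now on fairness is weak. The scheduler can then keep groups of identical agents in lockstep forever. We describe such executions in a form that will also serve in Section \ref{sec:size}.

Fix a symmetric protocol and a nonzero vector $x=\sigma_1+\dots+\sigma_m$, where symbols may be repeated. Divide the population $Kx$ into $m$ \emph{colors}, color $i$ consisting of $K$ agents with input $\sigma_i$. Colors are invisible to the protocol. A \emph{profile} is a tuple $v\in Q^m$, and $Kv$ is the configuration in which all agents of color $i$ are in state $v_i$. The initial profile is $v^0=(\iota(\sigma_1),\dots,\iota(\sigma_m))$.

\begin{definition}[Witness]
A profile $v$ is a \emph{witness of order} $K\ge2$ for $x$ if $Kv$ is reachable from $Kv^0$, and there is a finite execution from $Kv$ to $Kv$ in which, for all $i\le j$, some agent of color $i$ meets some agent of color $j$.
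\end{definition}

The agents of a color need not stay in the same state along these executions.

\begin{lemma}\label{lem:witness}
Let a symmetric protocol compute $\varphi$ under weak fairness, and let $x\ne0$.
\begin{enumerate}
\item Some profile is a witness for $x$ of every even order.
\item If $v$ is a witness of order $K$ for $x$, then $\varphi(Kx)=\omega(v_1)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i<j$, let the \emph{move} $(i,j)$ apply $\delta$ to the components $i$ and $j$ of a profile. Let the move $(i,i)$ apply $D$ to component $i$. When $K$ is even, each move is realized on $Kv$ by scheduling a perfect matching, between two colors or inside one. Let $F:Q^m\to Q^m$ perform all moves in a fixed order. The sequence $v^0,F(v^0),F^2(v^0),\dots$ contains a periodic point of $F$, which is a witness of every even order.

For the second claim, note that the execution from $Kv$ to $Kv$ brings each agent back to its own state. By permuting the agents inside each color, we obtain such an execution in which any two prescribed agents meet. Concatenate these executions over all pairs of agents, and repeat the result forever. Starting from $Kv^0$, we get a weakly fair execution that visits $Kv$ infinitely often. So $Kv$ has output $\varphi(Kx)$.
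\end{proof}

This is the only obstacle: a single symbol with an odd count is enough to break the symmetry.

\begin{theorem}\label{th:power}
A predicate $\varphi$ is computable by a symmetric protocol under weak fairness if and only if it is semilinear and
\begin{equation}\label{eq:scale}
\varphi(2\lambda x)=\varphi(2x)\quad\text{for all nonzero $x\in\N^\Sigma$ and all integers $\lambda\ge1$.}
\end{equation}
\end{theorem}

\begin{proof}
Let a symmetric protocol compute $\varphi$ under weak fairness. Lemma \ref{lem:witness} gives \eqref{eq:scale}. From any configuration reachable from an input $x$, one can enter a strongly connected component of the configuration graph that no step leaves. A closed walk through all steps of this component, repeated forever, is weakly fair. So all configurations of the component have output $\varphi(x)$, and they are stable. The protocol therefore computes $\varphi$ under global fairness too, and $\varphi$ is semilinear by Theorem \ref{th:semilinear}.

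Conversely, let $\varphi$ satisfy \eqref{eq:scale}, and write it as a Boolean combination of atoms. If $\lambda$ is a large multiple of all the moduli, the value of an atom at $2\lambda x$ depends only on the sign of the corresponding $a.x$. Hence $\varphi(2x)$ is a function of finitely many such signs. If all counts of $x$ are even, then $\varphi(x)=\varphi(2x)$ by \eqref{eq:scale}, so these signs determine $\varphi(x)$.

We run several symmetric components in parallel. Their product is symmetric, and a weakly fair execution is weakly fair for each of them.

\emph{Signs.} For $a\in\Z^\Sigma$, the following variant of the usual majority protocol computes $[a.x>0]$. An agent is either \emph{active}, with an integer value $u$, and shows $[u>0]$, or it is \emph{passive} and shows a stored bit. An agent with input $\tau$ starts active with value $a.\tau$.
\begin{itemize}
\item A positive and a negative value that meet each move one unit towards~$0$.
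\item An active agent with value $0$ that meets a nonzero value becomes passive, with bit $0$.
\item A passive agent copies the bit shown by any active agent it meets.
\end{itemize}
The values always sum to $a.x$, and some agent is always active. The first two rules apply finitely often. After their last use, weak fairness implies that the active values are all positive, all negative or all zero. So all agents eventually show $[a.x>0]$. Using both $a$ and $-a$ gives the sign of $a.x$.

\emph{Odd counts.} For each symbol $\sigma$ we build a component in which every agent has a \emph{report} in $\{0,1,\bot\}$, initially $\bot$. All reports will converge to $\varphi(x)$ if $x.\sigma$ is odd, and to $\bot$ otherwise.

An agent is a \emph{leader}, \emph{retired} or \emph{ordinary}. Agents with input $\sigma$ start as leaders, and the others as ordinary. As in \cite{AADFP}, each agent has a counter for each atom, initially $a.\tau$ if its input is $\tau$. For a congruence, the counter is a residue. For an atom $[a.x\ge c]$, it is an integer in $[-B,B]$, where $B$ exceeds $|c|$ and all $|a.\tau|$.
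\begin{itemize}
\item Two leaders that meet both retire, keeping their counters.
\item When a retired agent meets a non-leader, both reports become $\bot$.
\item When a leader meets a non-leader, the latter becomes ordinary. For each atom the leader takes the sum of the two counters, truncated to $[-B,B]$ for an inequality, and the other agent keeps what is left. Both then report the value of the formula for $\varphi$, evaluated with the leader's counters in place of the numbers $a.x$.
\end{itemize}
If $x.\sigma=0$, no report ever changes. If $x.\sigma$ is even and positive, the last two leaders retire and stay retired, so all reports become $\bot$.

If $x.\sigma$ is odd, eventually one fixed agent is the only leader and all others are ordinary. From then on, every change of the counters of an atom brings the counter of an ordinary agent closer to $0$, so the counters eventually stop changing. For each atom, either all ordinary counters are then $0$, or the leader holds $B$ and no counter is negative, or it holds $-B$ and no counter is positive. The counters sum to $a.x$ (as a residue, for a congruence), so in each case the leader evaluates the atom correctly. All reports become $\varphi(x)$.

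Finally, an agent outputs its first report different from $\bot$, in a fixed order of $\Sigma$. If there is none, it outputs the value of $\varphi(2x)$ indicated by its signs.
\end{proof}

\begin{remark}
General protocols compute all semilinear predicates under weak fairness. In the second component, let everybody start as a leader, and let a meeting of two leaders make just one of them ordinary. This is essentially the protocol of \cite{AADFP}.
\end{remark}

\begin{example}
Under weak fairness, symmetric protocols compute majority, $[x.\sigma=3]$ and $[x.\sigma\equiv1\pmod4]$. They do not compute $[x.\sigma\equiv2\pmod4]$, and they compute $[x.\sigma\ge c]$ if and only if $c\le2$. In particular, no Pavlovian protocol in the sense of \cite{BCCK} counts to $3$ under weak fairness, since breaking ties between best responses in a fixed order makes it deterministic and symmetric.
\end{example}

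\section{The Size of Symmetric Protocols under Weak Fairness}
\label{sec:size}

The executions that define a witness may be exponentially long. However, Lemma \ref{lem:witness} accepts a witness of any order, and for large orders reachability reduces to linear programming.

Consider a finite set of \emph{transitions}, each replacing a multiset $\mathrm{pre}(\tau)$ of two states by a multiset $\mathrm{post}(\tau)$ of two states. Let $\Delta_\tau=\mathrm{post}(\tau)-\mathrm{pre}(\tau)$. The next lemma is a form of a theorem of Fraca and Haddad \cite[Theorem 20]{FH}; see also \cite[Proposition 4]{BFHH}. We include the proof because we need to control which transitions are used.

\begin{lemma}\label{lem:fh}
Let $u,v$ be multisets of states and $T$ a set of transitions. There is an execution from $Ku$ to $Kv$ using exactly the transitions of $T$, for some $K\ge1$, if and only if the following conditions hold.
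\begin{enumerate}
\item There are rationals $y_\tau>0$ such that $v=u+\sum_{\tau\in T}y_\tau\Delta_\tau$.
\item $T$ can be ordered so that each state of $\mathrm{pre}(\tau)$ occurs in $u$ or in $\mathrm{post}(\tau')$ for some earlier $\tau'$.
\item $T$ can be ordered so that each state of $\mathrm{post}(\tau)$ occurs in $v$ or in $\mathrm{pre}(\tau')$ for some earlier $\tau'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given an execution, let $Ky_\tau$ be the number of uses of $\tau$. The two orders are the order of first uses and the reverse order of last uses.

Conversely, allow $\tau$ to be fired by a rational amount $\alpha>0$. This requires the current vector to be at least $\alpha\,\mathrm{pre}(\tau)$, and adds $\alpha\Delta_\tau$ to it. From $u$, fire the transitions in the order of condition 2, by amounts $\eta,\eta^2,\eta^3,\dots$ A state of $u$ loses $O(\eta)$. A state first produced by the $j$-th transition receives at least $\eta^j$, and later loses $O(\eta^{j+1})$. So for small rational $\eta>0$ these firings are allowed, and they lead to a vector $u'$ that is positive on all states occurring in $T$. In the same way, condition 3 gives a vector $v'$, positive on these states, from which $v$ can be reached.

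We have $v'=u'+\sum_\tau y'_\tau\Delta_\tau$ with $y'_\tau=y_\tau-O(\eta)>0$. The segment from $u'$ to $v'$ is bounded away from $0$ on the states of $T$. So for large $N$ we can go from $u'$ to $v'$ in $N$ rounds, firing each $\tau$ by $y'_\tau/N$ in each round. Multiplying by a common denominator $K$ of all the amounts gives an ordinary execution.
\end{proof}

\begin{proposition}\label{prop:np}
There is a nondeterministic polynomial-time algorithm with the following property. Suppose that it is given a symmetric protocol that computes $\varphi$ under weak fairness, symbols $\sigma_1,\dots,\sigma_m$ with $m\ge1$, and a bit $b$. Then it accepts if and only if $\varphi(2\sigma_1+\dots+2\sigma_m)=b$.
\end{proposition}

\begin{proof}
Let $x=\sigma_1+\dots+\sigma_m$. Consider the colored states $(i,q)$, with $1\le i\le m$ and $q\in Q$. For all colors $i,j$ and each rule $pq\to p'q'$, including those without effect, consider the transition $(i,p)(j,q)\to(i,p')(j,q')$. Identify a profile $v$ with the multiset $\{(i,v_i):1\le i\le m\}$.

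The algorithm guesses a profile $v$ with $\omega(v_1)=b$, and two sets of transitions $T_1$ and $T_2$. It checks that $T_2$ contains a transition between colors $i$ and $j$ for all $i\le j$. It then checks the conditions of Lemma \ref{lem:fh} from $v^0$ to $v$ with $T_1$, and from $v$ to $v$ with $T_2$. The orders are guessed, and condition 1 is decided by linear programming.

An execution from $Ku$ to $Kv$ yields one for every multiple of $K$, by running copies side by side. So the algorithm accepts exactly when $x$ has a witness $v$ of some even order with $\omega(v_1)=b$. By Lemma \ref{lem:witness} and \eqref{eq:scale}, witnesses of even order exist, and each of them satisfies $\omega(v_1)=\varphi(2x)$.
\end{proof}

General protocols can solve much harder problems on the same inputs, because they can discard duplicate agents.

\begin{theorem}\label{th:size}
Let $L\subseteq\{0,1\}^*$ be decidable in deterministic linear space. For each $k\ge1$, there is a predicate $\varphi_k$ on $2k+1$ input symbols such that, under weak fairness:
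\begin{enumerate}
\item $\varphi_k$ is computed by a protocol with $O(k)$ states;
\item $\varphi_k$ is computed by a symmetric protocol with at most $2^{2k+1}$ states;
\item if $\varphi_k$ is computed by a symmetric protocol with $t$ states, then $L\cap\{0,1\}^k$ has a nondeterministic Boolean circuit of size $(k+t)^{O(1)}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The symbols are $\star$ and the pairs $(i,b)$ of a \emph{position} $i\in\{1,\dots,k\}$ and a bit $b$. If $\star$ or some position does not occur in $x$, let $\varphi_k(x)=0$. Otherwise let $w_i$ be the largest bit that occurs with position $i$, and let $\varphi_k(x)=[w_1\cdots w_k\in L]$.

For the first claim, take a deterministic one-tape machine that decides $L$ within the $k$ cells of its input, and knows when its head is at either end. An agent with input $\star$ starts as a \emph{controller}. An agent with input $(i,b)$ starts as a clean \emph{cell}, with position $i$, bit $b$ and a tape symbol.
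\begin{itemize}
\item When two controllers meet, the first restarts and the second becomes a \emph{follower}.
\item When two cells with the same position meet, the first takes the larger of the two bits and becomes \emph{dirty}, and the second becomes a follower.
\item A controller that meets a dirty cell cleans it and restarts.
\end{itemize}
Apart from these rules, a controller runs the following program. For $i=1,\dots,k$, it waits for a cell with position $i$, and sets the tape symbol of this cell to its bit. It then simulates the machine, storing the control state and the position of the head, and waiting at each step for a cell with that position. Its output is $1$ if the machine has accepted since the last restart, and $0$ otherwise. Cells and followers start with output $0$, and copy the output of any controller they meet. This takes $O(k)$ states.

If $\star$ or some position is missing, all outputs remain $0$. Otherwise, the first two rules apply finitely often. After their last use, weak fairness implies that there is exactly one controller and one cell for each position $i$, whose bit is $w_i$. Every dirty cell is eventually cleaned. So the controller starts its program for a last time, not earlier than the last use of these two rules. From then on, each cell it waits for is a fixed agent, which it eventually meets. It therefore simulates the machine on $w_1\cdots w_k$ to the end, and passes the answer to everybody.

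For the second claim, $\varphi_k(x)$ depends only on the set of symbols that occur in $x$. Let each agent store a set of symbols, initially its own, and let two agents that meet both take the union of their sets.

For the third claim, a word $w\in\{0,1\}^k$ belongs to $L$ if and only if $\varphi_k(2x)=1$, where $x=\star+(1,w_1)+\dots+(k,w_k)$. Proposition \ref{prop:np} verifies this in nondeterministic time $(k+t)^{O(1)}$. Converting the algorithm into a circuit, with the protocol as a constant input, gives the result.
\end{proof}

\begin{corollary}\label{cor:size}
Unless $\PSPACE\subseteq\NPpoly$, there are predicates $\varphi_k$ such that, under weak fairness, $\varphi_k$ has a protocol with $O(k)$ states and has a symmetric protocol, but the least number of states of a symmetric protocol for $\varphi_k$ is not bounded by any polynomial in $k$.
\end{corollary}

\begin{proof}
By padding, some $\PSPACE$-complete language $L$ is decidable in linear space. By Theorem \ref{th:size}, a polynomial bound would put $L$ in $\NPpoly$.
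\end{proof}

\begin{remark}
The inclusion $\PSPACE\subseteq\NPpoly$ would collapse the polynomial hierarchy \cite{Yap}. Under the stronger hypothesis that some linear-space language needs nondeterministic circuits of size $2^{\Omega(k)}$, Theorem \ref{th:size} shows that the smallest symmetric protocols for the corresponding $\varphi_k$ have $2^{\Theta(k)}$ states.
\end{remark}

\begin{remark}
For these predicates, removing the hypothesis of Corollary \ref{cor:size} would require a new lower bound in complexity theory. Suppose that $L\cap\{0,1\}^k$ has a branching program of size $S$. Let two cells with the same position both take the larger bit. Let every controller first meet all positions, and then evaluate the program again and again, showing the result of its last complete evaluation (initially $0$). Cells copy this result. This is a symmetric protocol with $O(S+k)$ states that computes $\varphi_k$ under weak fairness. So an unconditional superpolynomial bound would give a language in $\PSPACE$ without branching programs of polynomial size, and to our knowledge none is known.
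\end{remark}

\end{document}
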